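\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\BDG}{BDG}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf Laplacian Spectrum Determines the Rank Threshold in Low-rank Factorization for Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-$p$ Burer-Monteiro factorization of $\mathbb{Z}_2$-synchronization has a benign landscape once $p$ exceeds the condition number of the Laplacian (certificate matrix) at the global minimizer. This bound is optimal among bounds based on the condition number, yet a single outlying eigenvalue can make it vacuous. We ask which Laplacian spectra $0=\lambda_1<\lambda_2\leq\cdots\leq\lambda_n$ force a benign landscape. The answer is governed by
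\[
\Psi_p=\sum_{j=2}^p\frac{\lambda_j}{\lambda_{n-p+j}-\lambda_j}.
\]
The landscape is benign if $\Psi_p>1$, provided that $p$ is two or a multiple of four, or that the diagonal of the Laplacian is not too large. Conversely, if $\Psi_{p+1}\leq 1$ and $p\leq n/2$, then some diagonally preconditioned Laplacian with this spectrum has a spurious second order critical point. This locates the rank threshold of every spectrum up to an additive constant. In particular, each outlying eigenvalue, however large or small, costs one unit of rank. For the classical Kuramoto model ($p=2$) the exact spectral condition is $\lambda_2+\lambda_3>\lambda_n$. As applications, we show that the factorization is robust to low-rank adversaries of arbitrary sign and size as long as the optimality certificate survives, and that on dense signed networks linear stability of the synchronized state implies a benign landscape in constant dimension. We also prove a criterion that tolerates outliers for $\mathrm{O}(d)$-synchronization.
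\end{abstract}

\noindent\textbf{MSC numbers}: 90C26, 90C22, 90C46, 15A42, 34C15

\section{Introduction}

In orthogonal group synchronization, one observes noisy copies $A_{ij}$ of the products $O_iO_j^\top$ and wants to recover the $d\times d$ orthogonal matrices $O_1,\dots,O_n$. The case $d=1$ already covers $\mathbb{Z}_2$-synchronization, community detection with two communities, and the homogeneous Kuramoto model on spheres.

\paragraph{Convex relaxation and low-rank factorization}
Let $A\in\R^{nd\times nd}$ be the symmetric data matrix. The semidefinite relaxation (SDR) of least squares maximizes $\lag A,X\rag$ over $X\succeq0$ with diagonal blocks $X_{ii}=I_d$. Its Burer-Monteiro factorization~\cite{BM03} is
\begin{equation}\label{eq:bm}
\min_{S\in\R^{nd\times p}}\ -\tfrac12\lag A,SS^\top\rag\quad\text{s.t.}\quad S_iS_i^\top=I_d,\quad 1\leq i\leq n,
\end{equation}
where $S_i\in\R^{d\times p}$ is the $i$-th block of $S$. We assume throughout that some stack $\widehat O$ of $n$ orthogonal matrices satisfies
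\begin{equation}\label{eq:cert}
L:=\BDG(A\widehat O\widehat O^\top)-A\succeq0,\qquad \ker L=\operatorname{range}\widehat O.
\end{equation}
Here $\BDG$ keeps the symmetric parts of the diagonal blocks and sets the other blocks to zero. The matrix $L$ is called the Laplacian, and~\eqref{eq:cert} certifies that $\widehat O\widehat O^\top$ is the unique solution of the SDR. We call the landscape of~\eqref{eq:bm} \emph{benign} if every second order critical point (SOCP) satisfies $SS^\top=\widehat O\widehat O^\top$. Any other SOCP is \emph{spurious}.

\paragraph{Optimization landscape}
Let $d=1$. The landscape is benign for generic $A$ if $p(p+1)/2>n$, and for every $A$ if $p>n/2$~\cite{BVB20}. Both bounds are essentially optimal~\cite{WW20,OSV22}. Much smaller ranks suffice for statistical models~\cite{BBV16,MB24,MABB24}. Ling~\cite{Ling23} found a deterministic explanation: for every $d$, the landscape is benign if $p$ exceeds $(2\kappa-1)d+2$, where $\kappa=\lambda_{\max}(L)/\lambda_{d+1}(L)$. Since $L$ represents the Hessian at the global minimizer, local geometry controls the global landscape. For $d=1$, Rakoto Endor and Waldspurger~\cite{EW24} improved the condition to $p>\kappa$ and showed that it is optimal. McRae~\cite{M25} proved that $\kappa$ may be computed after any diagonal preconditioning. For $d\geq2$, Ling improved the bound in~\cite{Ling26}. Other recent guarantees use exact algebraic structure of the cost matrix, namely its rank when it is positive semidefinite~\cite{WX26}, or its rank-width~\cite{Wu26}.

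\paragraph{Beyond the condition number}
The condition number sees only two eigenvalues of the Hessian. It becomes arbitrarily large if the minimizer has one soft direction, or if a strong penalty creates one stiff direction. In contrast, the extremal example of~\cite{EW24} has $p$ small eigenvalues and many large ones. This suggests the question of the present work:
\begin{equation*}
\text{\em Which spectra of the Laplacian force a benign landscape at rank $p$?}
\end{equation*}
For $d=1$ we determine the smallest such $p$, for every spectrum, up to an additive constant. The criterion pairs the $p$ smallest eigenvalues with the $p$ largest ones.

\paragraph{Low-rank adversaries}
The guarantee of~\cite{Ling23} survives monotone adversaries, who only add edge weights that agree with the ground truth. Many natural perturbations are not monotone. Examples are a few grossly wrong measurements and a penalty that enforces balanced communities. These have low rank, so we also ask:
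\begin{equation*}
\text{\em How much extra rank is needed against a perturbation of rank $r$ and unlimited size?}
\end{equation*}
We show that if~\eqref{eq:cert} still holds, then the condition $p>\kappa$ becomes $p>\kappa+r$, after rounding $p$ up to a multiple of four.

The main difficulty lies in the large eigenvalues. The proofs in~\cite{MMMO17,MB24,Ling23,EW24,M25} test the Hessian on constant vector fields projected onto the tangent space. A single very large eigenvalue can give all of these directions positive curvature. One must therefore bend the directions away from the top eigenvectors, while keeping control of the Lagrange multipliers, which can be large and of either sign. We do so by multiplying linear vector fields by Clifford matrices. This gives a large space of fields on which the multiplier term is known exactly. The use of Clifford matrices to represent unit vectors goes back to Tsirelson~\cite{T87}; see also Ricard~\cite{R08}. Our counterexamples adapt the axial configuration of O'Carroll, Srinivas and Vijayaraghavan~\cite{OSV22} to a prescribed spectrum.

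In summary, we prove a spectral criterion (Theorem~\ref{thm:main}) that contains those of~\cite{EW24,M25} for real problems, a converse for every spectrum (Theorem~\ref{thm:converse}), and a criterion that tolerates outliers for all $d$ (Theorem~\ref{thm:od}).

\section{Main theorems}

We write $\one$ for the all-ones vector, $J=\one\one^\top$, $e_a$ for the standard basis vectors, and $z_+=\max\{z,0\}$. For a symmetric matrix $X$ and a vector or matrix $Y$, we let $X[Y]:=\Tr(Y^\top XY)$. Following~\cite{M25}, we fix an arbitrary positive definite block-diagonal preconditioner $W$, for example $W=I$. By the \emph{spectrum} we mean the eigenvalues
\[
0=\lambda_1=\cdots=\lambda_d<\lambda_{d+1}\leq\cdots\leq\lambda_{nd}\qquad\text{of }\ W^{-1/2}LW^{-1/2}.
\]

\subsection{Theorems for $d=1$}

Here $\widehat O=x\in\{\pm1\}^n$ and $W=\diag(w)$. The landscape is always benign for $p\geq n$ (Lemma~\ref{lem:basic}). For $2\leq p<n$, define
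\[
\Psi_p:=\sum_{j=2}^p\frac{\lambda_j}{\lambda_{n-p+j}-\lambda_j},\qquad \ell:=\max_i\frac{L_{ii}}{w_i},
\]
where a term with zero denominator equals $+\infty$. Note that $\Psi_p$ is nondecreasing in $p$.

\begin{theorem}\label{thm:main}
Let $d=1$ and $2\leq p<n$, and suppose that~\eqref{eq:cert} holds. The landscape of~\eqref{eq:bm} is benign under any one of the following conditions:
\begin{enumerate}
\item[(a)] $\Psi_p>1$, and $p=2$ or $p$ is a multiple of $4$;
\item[(b)] $\displaystyle\sum_{j=2}^p\frac{\lambda_j}{\max\{\lambda_{n-p+j},\ell\}-\lambda_j}>1$;
\item[(c)] $\Psi_p>p$;
\item[(d)] $\lambda_2+\lambda_3+\cdots+\lambda_{p+1}>\lambda_n$.
\end{enumerate}
\end{theorem}

Part (a) is the main statement, and (b)--(d) hold for every $p$. By (b), the condition $\Psi_p>1$ suffices for every $p$ when $\ell\leq\lambda_{n-p+2}$. For the normalized Laplacian, $w_i=L_{ii}$, the number $\ell=1$ is simply the average eigenvalue. Since $\ell\leq\lambda_n$, both (b) and (d) contain the condition $p>\lambda_n/\lambda_2$ of~\cite{EW24,M25}.

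The converse is stated in terms of
\[
\Sigma_p:=\frac{\lambda_2}{\lambda_{n-p+2}}+\sum_{j=2}^p\frac{\lambda_{j+1}}{\lambda_{n-p+j}}.
\]
A termwise comparison shows that $\Sigma_p<\Psi_{p+1}$.

\begin{theorem}\label{thm:converse}
Let $2\leq p\leq n/2$, and let $0=\lambda_1<\lambda_2\leq\cdots\leq\lambda_n$ be given. Suppose that
\[
\text{(i)}\quad\Sigma_p\leq1,\qquad\text{or}\qquad\text{(ii)}\quad\lambda_2=\lambda_{p+1}\ \text{ and }\ \Psi_p\leq1.
\]
Then there exist $A$ and $W$ with this spectrum such that~\eqref{eq:cert} holds and~\eqref{eq:bm} has a spurious SOCP.

If the inequality in (i) or (ii) is strict, then this point is a local minimizer whenever $\lambda_{p+2}>\lambda_{p+1}$. In the strict case one can also take $W=I$ for all even $n\geq n_0$, where $n_0$ depends only on $\lambda_2,\dots,\lambda_{p+1}$ and the $p-1$ largest eigenvalues.
\end{theorem}

Given a spectrum, let $p_*$ be the least $p\geq2$ at which every pair $(A,W)$ with this spectrum has a benign landscape.

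\begin{corollary}[\bf Rank threshold of a spectrum]
Let $q$ be the least $p\geq2$ such that $p>n/2$ or $\Psi_p>1$. Then $q-1\leq p_*\leq q+3$.
\end{corollary}

Indeed, for $2\leq p\leq q-2$ we have $\Sigma_p<\Psi_{p+1}\leq1$, so Theorem~\ref{thm:converse} applies. The upper bound follows from Theorem~\ref{thm:main}(a) at the first multiple of four that is at least $q$, or from~\cite[Corollary 5.11]{BVB20} if that rank exceeds $n/2$.

For $p\leq n/2$, the two theorems match exactly in several cases. Condition (a) is necessary when $\lambda_2=\lambda_{p+1}$, and condition (d) is necessary when $\lambda_{n-p+2}=\lambda_n$. The latter equality is automatic for $p=2$, which is the classical Kuramoto model. Thus, for $n\geq4$, \emph{a spectrum forces a benign landscape at $p=2$ if and only if $\lambda_2+\lambda_3>\lambda_n$.}

\begin{corollary}[\bf Each outlier costs one unit of rank]\label{cor:outlier}
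Suppose that~\eqref{eq:cert} holds and that all but at most $r$ of $\lambda_2,\dots,\lambda_n$ lie in an interval $[\alpha,\kappa\alpha]$. Then the landscape is benign
\begin{itemize}
\item for $p>\kappa+r$, if $p=2$ or $p$ is a multiple of $4$;
\item for every $p\geq r+2$, if $\kappa<1+1/(r+2)$.
\end{itemize}
Conversely, let $2\leq p<\kappa+r$ and $r=k+m$. Then some instance with $k$ eigenvalues below the interval and $m$ above it has a spurious SOCP.
\end{corollary}

To see this, suppose that there are $k$ small and $m$ large outliers. Each term of $\Psi_p$ with $k+2\leq j\leq p-m$ is at least $1/(\kappa-1)$. Hence $\Psi_p\geq(p-1-r)/(\kappa-1)$ for $p\geq r+2$, and parts (a) and (c) give the two claims. For the converse, take $k$ eigenvalues equal to $\epsilon$, $m$ equal to $1/\epsilon$, and at least $p$ equal to each of $\alpha$ and $\kappa\alpha$. Then $\Sigma_p\leq(p-r)_+/\kappa+O(\epsilon)<1$ for small $\epsilon$.

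Spectra with $\kappa=1$ and $m=0$ come from positive semidefinite costs of low rank. That case is already covered by Wang and Xia~\cite[Theorem 3.1]{WX26}, even without~\eqref{eq:cert}.

\paragraph{Example: high-dimensional Kuramoto model.}
Let $A=(a_{ij})$ be a signed network and $x=\one$. Then~\eqref{eq:cert} says that the synchronized state is linearly stable modulo rotations. It forces the net degrees $\deg_i=\sum_{j\neq i}a_{ij}=L_{ii}$ to be positive. For connected networks with nonnegative weights, $p\geq3$ suffices for a benign landscape~\cite{MB24}. For signed networks, the criteria of~\cite{Ling23,EW24,M25} need a quantitative spectral gap. The next result needs none.

\begin{corollary}
Suppose that the synchronized state is linearly stable, and let
\[
F=\sum_{i\neq j}\frac{a_{ij}^2}{\deg_i\deg_j}.
\]
If $p\geq F+2$, then the synchronized states are the only SOCPs of the Kuramoto energy on the unit sphere of $\R^p$. In particular, $p\geq\delta^{-2}+2$ suffices if $|a_{ij}|\leq1$ and $\deg_i\geq\delta n$ for all $i,j$.
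\end{corollary}

For the proof, take $w_i=\deg_i$, so that $\ell=1$ and $F=\sum_{j=1}^n(\lambda_j-1)^2$. Put $\xi_j=(1-\lambda_j)_+$ and $\eta_j=(\lambda_{n-p+j}-1)_+$. The $j$-th term in (b) is strictly larger than
\[
\frac{1-\xi_j}{1+\eta_j}\geq(1-\xi_j)(1-\eta_j)=\frac{1-\xi_j^2-\eta_j^2}{2}+\frac{(1-\xi_j-\eta_j)^2}{2}.
\]
Since $\lambda_1=0$, we have $\sum_{j=2}^p(\xi_j^2+\eta_j^2)\leq F-1$. The sum in (b) therefore exceeds $(p-F)/2\geq1$.

\paragraph{Example: robustness against low-rank adversaries.}
Let $A=A_M+\Delta$, where the original data $A_M$ satisfies~\eqref{eq:cert}. Then $L=L_M+L_\Delta$, where $L_M$ is the Laplacian of $A_M$ and $L_\Delta=\BDG(\Delta xx^\top)-\Delta$. Call $\Delta$ a \emph{rank-$r$ adversary} if $\rank L_\Delta\leq r$. This includes arbitrary changes to $r$ edges, and every symmetric $\Delta$ of rank $r$ with $\Delta x=0$. Both Laplacians annihilate $x$. By interlacing, at most $r$ of $\lambda_2,\dots,\lambda_n$ leave the interval spanned by the nonzero spectrum of $L_M$. So Corollary~\ref{cor:outlier} applies.

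\begin{corollary}
Let $\kappa$ be the condition number of $W^{-1/2}L_MW^{-1/2}$. For every rank-$r$ adversary that preserves~\eqref{eq:cert}, the landscape for $A_M+\Delta$ is benign at all ranks listed in Corollary~\ref{cor:outlier}.
\end{corollary}

\paragraph{Example: $\mathbb{Z}_2$-synchronization.}
Let $A_M=xx^\top+\sigma G$, where $G$ is symmetric with zero diagonal and independent standard Gaussian entries above the diagonal. Let $\sigma\leq\sqrt{n/((2+\epsilon)\log n)}$, which reaches the exact recovery threshold. As in~\cite{M25}, take $W=\BDG(A_Mxx^\top)$, so that $L_M=W-xx^\top-\sigma G$. With high probability, $\min_iw_i\geq c_\epsilon n$ by a union bound, and $\sigma\|G\|\leq3\sigma\sqrt n=o(n)$. Weyl's inequality then gives $\kappa=1+o(1)$. Hence, for fixed $r$ and with high probability, every $p\geq r+2$ gives a benign landscape against all rank-$r$ adversaries that preserve~\eqref{eq:cert}. The adversary may depend on the noise and may push $\lambda_2$ arbitrarily close to zero.

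\paragraph{Example: community detection under the stochastic block model.}
Let $A_0$ be the adjacency matrix of a stochastic block model with two equal communities and edge probabilities $p_{\rm in}=a\log n/n$ and $p_{\rm out}=b\log n/n$. Consider the data matrix $A_0-\mu J$, where $\mu$ penalizes unbalanced partitions. The landscape results of~\cite{Ling23,M25} tune $\mu$ to $\mu_0=(p_{\rm in}+p_{\rm out})/2$ or to an estimate of it. No tuning is needed.

\begin{corollary}
Let $\sqrt a-\sqrt b>\sqrt2$. With high probability, for all $\mu\geq\mu_0$ and all $p\geq3$, every SOCP for $A=A_0-\mu J$ satisfies $SS^\top=xx^\top$, where $x$ is the vector of community labels.
\end{corollary}

Indeed, let $A_M=A_0-\mu_0J$ and $W=\BDG(A_0xx^\top)$. Then
\[
L_M=W-\tfrac12(p_{\rm in}-p_{\rm out})xx^\top+p_{\rm in}I-(A_0-\mathbb{E}A_0).
\]
With high probability, $\|A_0-\mathbb{E}A_0\|=O(\sqrt{\log n})$ and $\min_iw_i\geq\log n/\log\log n$~\cite[Theorem 5 and the proof of Theorem 2]{HWX16}. Thus $\kappa=1+o(1)$. The remaining term $L_\Delta=(\mu-\mu_0)J\succeq0$ has rank at most one and preserves~\eqref{eq:cert}.

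The parameter-free relaxation of Abbe, Bandeira and Hall~\cite{ABH16} corresponds to $\mu=1/2$. There $\lambda_n\geq L[\one]/\Tr W$ is at least of order $n/\log n$, so the condition $p>\lambda_n/\lambda_2$ asks for a nearly linear rank.

\subsection{Theorem for $d\geq2$}

For general $d$ we use a trimmed condition number. The result also holds for $d=1$, and it places no arithmetic restriction on $p$.

\begin{theorem}\label{thm:od}
Suppose that~\eqref{eq:cert} holds. Let $k,m\geq0$ be integers with $d+k+m<nd$. The landscape of~\eqref{eq:bm} is benign if
\[
p>d\left(\frac{\lambda_{nd-m}}{\lambda_{d+k+1}}+1\right)+k+(d+1)m.
\]
\end{theorem}

Thus the $k$ smallest nonzero eigenvalues and the $m$ largest ones can be discarded, whatever their sizes. For $k=m=0$ the condition is $\kappa<p/d-1$. This is weaker than the bound of~\cite{Ling26} at small ranks, but it can be stronger at larger ones: for $(p,d)=(11,2)$ it allows $\kappa<4.5$, against $4.09$ in~\cite[Table 1]{Ling26}.

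Two questions remain open. First, we do not know whether the restriction on $p$ in Theorem~\ref{thm:main}(a) can be removed. By part (b), a counterexample would need $\ell>\lambda_{n-p+2}$. Second, we have no matching converse for $d\geq2$, and we do not claim that the constants in Theorem~\ref{thm:od} are optimal.

\section{Proofs}

Conjugating $L$ and $W$ by the block-diagonal matrix with blocks $\widehat O_i$ preserves the spectrum and the landscape. So we assume that $\widehat O=Z:=\one\otimes I_d$. On the feasible set, the objective of~\eqref{eq:bm} equals $\frac12L[S]$ up to a constant. A matrix $\dot S$ is \emph{tangent} at $S$ if every $\dot S_iS_i^\top$ is skew-symmetric. Put
\[
D=\BDG(LSS^\top),\qquad H=L-D,\qquad t=L[S]=\Tr D.
\]
By the standard formulas for the Riemannian gradient and Hessian~\cite{BVB20,Ling23}, $S$ is an SOCP if and only if
\begin{equation}\label{eq:socp}
HS=0\qquad\text{and}\qquad H[\dot S]\geq0\ \text{ for all tangent }\dot S.
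\end{equation}
It is spurious if and only if $t>0$. Note that $HZ=-DZ$ and $H[Z]=-t$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $d=1$, $p\geq2$, and let $S$ be a spurious SOCP with rows $s_i^\top$. We show that all four conditions fail. Define
\[
\bar s=\frac{S^\top w}{\Tr W},\qquad S_0=S-\one\bar s^\top,\qquad C=S_0^\top WS_0,\qquad M=S^\top LS=S^\top DS.
\]
Then $\Tr M=t$. After multiplying $S$ on the right by an orthogonal matrix, we may assume that $M$ is diagonal. We need three lemmas.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $D_{ii}\leq L_{ii}$ for all $i$, and $\one^\top DS=0$.
\item[(ii)] $p<n$, the matrices $C$ and $M$ are positive definite, and the eigenvalues $\mu_1\leq\cdots\leq\mu_p$ of $C^{-1}M$ satisfy $\mu_j\geq\lambda_{j+1}$.
\item[(iii)] Let $V\in\R^{n\times p}$ have rows $v_i^\top$ and satisfy $\one^\top DV=0$. Suppose that $\lag v_i,s_i\rag=\lag g,s_i\rag+\beta$ for some $g\in\R^p$, $\beta\in\R$ and all $i$. Then $H[V]\geq t\|g\|^2$.
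\end{enumerate}
\end{lemma}

\begin{proof}
(i) A tangent matrix supported on row $i$ shows that $H_{ii}\geq0$. Also $\one^\top DS=\one^\top LS=0$.

(ii) If $Sg=0$ with $g\neq0$, then $\one g^\top$ is tangent and $H[\one g^\top]<0$, which contradicts~\eqref{eq:socp}. Also $\one\notin\operatorname{range}S$, since $HS=0$ and $H[\one]\neq0$. Thus $S_0$ has $p$ independent columns, all $W$-orthogonal to $\one$. As $M=S_0^\top LS_0$, the claims follow from the Courant-Fischer theorem.

(iii) The matrix $\dot S=V-\one g^\top-\beta S$ is tangent. Since $HS=0$ and $\one^\top HV=0$, we have $0\leq H[\dot S]=H[V]-t\|g\|^2$.
\end{proof}

The next lemma is the only place where the divisibility of $p$ matters. It gives a fractional analogue of a perfect code in the hypercube, built from a Krawtchouk polynomial. For $B\subseteq[p]=\{1,\dots,p\}$, we write $B\triangle c$ for the symmetric difference of $B$ and $\{c\}$.

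\begin{lemma}\label{lem:cube}
If $p=2$ or $4\mid p$, there is a function $\Theta\geq0$ on the subsets of $[p]$ such that $\Theta(\emptyset)=1$ and
\begin{equation}\label{eq:cover}
\sum_{c=1}^p\Theta(B\triangle c)=1\qquad\text{for all }B\subseteq[p].
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon$ be uniform on the vectors in $\{\pm1\}^p$ with zero sum. Set
\[
\chi(B)=\mathbb{E}\prod_{b\in B}\varepsilon_b,\qquad\Theta(B)=\frac{1+(p-1)\chi(B)}{p}.
\]
Then $\Theta(\emptyset)=1$, and~\eqref{eq:cover} holds because $\sum_c\varepsilon_c=0$. It remains to show that $\chi\geq-1/(p-1)$. We have $\prod_b(1+z\varepsilon_b)=(1-z^2)^{p/2}$, and $\chi(B)$ depends only on $|B|$. So $\chi(B)=0$ for odd $|B|$, and for $|B|=2j$,
\[
\chi(B)=(-1)^jk_j,\qquad k_j=\binom{p/2}{j}\Big/\binom{p}{2j}.
\]
For $p=2$ we have $k_1=1$, as required. If $4\mid p$, then every odd $j$ lies in $[1,p/2-1]$. The ratio $k_{j+1}/k_j=(2j+1)/(p-2j-1)$ increases with $j$. Hence the maximum of $k_j$ on this interval is attained at an endpoint, and $k_1=k_{p/2-1}=1/(p-1)$.
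\end{proof}

\begin{lemma}[Lidskii; see {\cite[Corollary III.4.6]{B97}}]\label{lem:lidskii}
Let $P$ and $Q$ be positive definite matrices with eigenvalues $\alpha_1\leq\alpha_2\leq\cdots$ and $\beta_1\leq\beta_2\leq\cdots$. Let $\xi_k$ be the eigenvalues of $Q^{-1}P$. Then the vector $(\log(\alpha_k/\beta_k))_k$ is majorized by $(\log\xi_k)_k$.
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(a)--(c)]
\emph{Step 1: a space of test fields.}
Let $N=2^p$, and index the standard basis of $\R^N$ by the subsets of $[p]$. Define
\[
\gamma_ce_B=(-1)^{|\{b\in B:\,b<c\}|}\,e_{B\triangle c},\qquad\gamma(s)=\sum_{c=1}^p\lag s,e_c\rag\gamma_c\quad(s\in\R^p).
\]
The matrices $\gamma_c$ are symmetric, square to $I$, and anticommute. Hence $\gamma(s)$ is symmetric and orthogonal for every unit vector $s$.

For $\Phi\in\R^{N\times p}$, let $Y=Y(\Phi)\in\R^{n\times N}$ have rows $y_i^\top$, where
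\[
y_i=\gamma(s_i)\,\Phi\,(s_i-\bar s).
\]
Then $\|y_i\|=\|\Phi(s_i-\bar s)\|$. The matrices $W$ and $D$ are diagonal, and $S_0^\top DS_0=M+t\bar s\bar s^\top$ by Lemma~\ref{lem:basic}(i). Therefore
\begin{equation}\label{eq:iso}
W[Y]=\Tr(\Phi C\Phi^\top),\qquad D[Y]=\Tr(\Phi M\Phi^\top)+t\|\Phi\bar s\|^2.
\end{equation}
Moreover $Y^\top D\one=\sum_aM_{aa}\gamma_a\Phi e_a$, which is a linear map of $\Phi$ onto $\R^N$. So the space
\[
\mathcal X=\{\Phi:\ \one^\top DY(\Phi)=0\}
\]
has dimension $(p-1)N$.

\emph{Step 2: one inequality at each vertex of the hypercube.}
Fix $\Phi\in\mathcal X$ and $B\subseteq[p]$. Let $V\in\R^{n\times p}$ have $c$-th column $Y\gamma_ce_B=\pm Ye_{B\triangle c}$. Then $\one^\top DV=0$ and
\[
\lag v_i,s_i\rag=y_i^\top\gamma(s_i)e_B=\lag\Phi^\top e_B,\,s_i-\bar s\rag.
\]
Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:vertex}
\sum_{c=1}^pH[Ye_{B\triangle c}]\geq t\,\|\Phi^\top e_B\|^2.
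\end{equation}

\emph{Step 3: combining the inequalities.}
In cases (a) and (c), let $\widetilde L=L$. In case (b), obtain $\widetilde L$ from $L$ by replacing each nonzero eigenvalue $\lambda_j$ of $W^{-1/2}LW^{-1/2}$ with $\max\{\lambda_j,\ell\}$ and keeping the eigenvectors. Let $\widetilde\lambda_1\leq\cdots\leq\widetilde\lambda_n$ be the spectrum of $\widetilde L$, and put $\widetilde H=\widetilde L-D$. Let $\theta=1$ in cases (a) and (b), and $\theta=1/p$ in case (c). We claim that
\begin{equation}\label{eq:total}
\widetilde H[Y]\geq\theta t\,\|\Phi^\top e_{B_0}\|^2\qquad\text{for all }\Phi\in\mathcal X,\ B_0\subseteq[p].
\end{equation}

In case (a), take $\Theta$ from Lemma~\ref{lem:cube}. In case (c), take $\Theta\equiv1/p$, which also satisfies~\eqref{eq:cover}. Multiply~\eqref{eq:vertex} by $\Theta(B\triangle B_0)\geq0$ and sum over $B$. By~\eqref{eq:cover}, every column of $Y$ receives total weight one, so the left side becomes $H[Y]$. Keeping only the term $B=B_0$ on the right gives~\eqref{eq:total}.

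In case (b), Lemma~\ref{lem:basic}(i) gives $D\preceq\ell W$. Hence $\widetilde H$ is positive semidefinite on the hyperplane $w^\perp$, and it cannot be negative definite on a plane. We also have $\widetilde H\one=-D\one$ and $\widetilde H[\one]=-t<0$. It follows that $\widetilde H[y]\geq0$ whenever $\one^\top Dy=0$, and in particular for every column of $Y$. Thus $\widetilde H[Y]\geq\sum_c\widetilde H[Ye_{B_0\triangle c}]$. Since $\widetilde H\succeq H$, the claim follows from~\eqref{eq:vertex}.

\emph{Step 4: a trace inequality.}
Equip $\mathcal X$ with the Frobenius inner product. Let $\mathsf L,\mathsf M,\mathsf C$ be the symmetric operators on $\mathcal X$ with quadratic forms $\widetilde L[Y(\Phi)]$, $\Tr(\Phi M\Phi^\top)$ and $\Tr(\Phi C\Phi^\top)$, respectively. By~\eqref{eq:iso} and~\eqref{eq:total},
\[
\lag\Phi,(\mathsf L-\mathsf M)\Phi\rag\geq\theta t\,\Phi_{Ba}^2\qquad\text{for all }\Phi\in\mathcal X,\ B\subseteq[p],\ a\in[p].
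\]
In particular $\mathsf L\succ\mathsf M\succ0$. Let $u_{Ba}\in\mathcal X$ represent the functional $\Phi\mapsto\Phi_{Ba}$. The last inequality is equivalent to $\lag u_{Ba},(\mathsf L-\mathsf M)^{-1}u_{Ba}\rag\leq1/(\theta t)$. As $M$ is diagonal, $\mathsf M=\sum_{B,a}M_{aa}u_{Ba}u_{Ba}^*$. Since $\sum_aM_{aa}=t$, we obtain
\begin{equation}\label{eq:trace}
\Tr\big((\mathsf L-\mathsf M)^{-1}\mathsf M\big)\leq N/\theta.
\end{equation}

\emph{Step 5: comparison with the spectrum.}
Let $\alpha_k$ and $\beta_k$, $1\leq k\leq(p-1)N$, be the eigenvalues of $\mathsf C^{-1/2}\mathsf M\mathsf C^{-1/2}$ and $\mathsf C^{-1/2}\mathsf L\mathsf C^{-1/2}$, respectively, in increasing order. On all of $\R^{N\times p}$, the eigenvalues of $\Tr(\Phi M\Phi^\top)$ relative to $\Tr(\Phi C\Phi^\top)$ are the $\mu_j$, each repeated $N$ times. On $\R^{n\times N}$, the eigenvalues of $\widetilde L[\cdot]$ relative to $W[\cdot]$ are the $\widetilde\lambda_j$, each repeated $N$ times. By~\eqref{eq:iso}, the map $\Phi\mapsto Y(\Phi)$ is an isometry from $(\mathcal X,\mathsf C)$ into $(\R^{n\times N},W[\cdot])$. Cauchy interlacing and Lemma~\ref{lem:basic}(ii) now give
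\[
\alpha_k\geq\lambda_j,\qquad\beta_k\leq\widetilde\lambda_{n-p+j}\qquad\text{for }(j-2)N<k\leq(j-1)N,\quad2\leq j\leq p.
\]
The eigenvalues $\xi_k$ of $\mathsf L^{-1}\mathsf M$ lie in $(0,1)$, and the function $u\mapsto e^u/(1-e^u)$ is convex on $u<0$. By Lemma~\ref{lem:lidskii}, we have $\alpha_k<\beta_k$ for all $k$, and
\[
\Tr\big((\mathsf L-\mathsf M)^{-1}\mathsf M\big)=\sum_k\frac{\xi_k}{1-\xi_k}\geq\sum_k\frac{\alpha_k}{\beta_k-\alpha_k}\geq N\sum_{j=2}^p\frac{\lambda_j}{\widetilde\lambda_{n-p+j}-\lambda_j}.
\]
By~\eqref{eq:trace}, the last sum is at most $1/\theta$. This contradicts (a), (b) and (c), respectively.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(d)]
Rescale $W$ so that $\Tr W=1$, and then rescale $L$ so that $\lambda_n<1$. It suffices to prove that $\Tr(C^{-1}M)\leq1$. Indeed, Lemma~\ref{lem:basic}(ii) then gives $\lambda_2+\cdots+\lambda_{p+1}\leq1$, and we may let $\lambda_n\uparrow1$.

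The diagonal matrix $K=W-D$ is positive definite, because $D_{ii}\leq L_{ii}\leq\lambda_nw_i$. It satisfies $K[\one]=K[S]=1-t$. Since $L\preceq W-ww^\top$, we have $H\preceq K-ww^\top$. Define
\[
\Omega=S^\top WK^{-1}WS-\frac{\bar s\bar s^\top}{1-t},\qquad C_1=S^\top WS-\frac{\bar s\bar s^\top}{1-t},\qquad E=\Omega-C_1.
\]
Then $C_1\preceq C$ and $\Tr E=\sum_iw_i^2/K_{ii}-1$.

For a unit vector $g\in\R^p$, let $V$ have rows $v_i^\top$, where
\[
v_i=\frac{w_i}{K_{ii}}\big(g-\lag g,s_i\rag s_i\big)+\frac{\lag g,\bar s\rag}{1-t}\,s_i.
\]
Direct computation gives $K[V]=w^\top Vg=\rho$, where $\rho:=1+\Tr E-g^\top\Omega g$. As $V$ is a tangent matrix plus a multiple of $S$,
\[
0\leq H[V]\leq K[V]-\|V^\top w\|^2\leq\rho-\rho^2.
\]
Hence $\rho\leq1$ for every unit $g$, that is, $\Omega\succeq(\Tr E)I$.

Next, project the columns of $S$ and of $K^{-1}WS$ onto the $K$-orthogonal complement of $\one$. Since $\one^\top KS=\one^\top WS=\bar s^\top$, their Gram matrix in the $K$-inner product is
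\[
\begin{bmatrix}C_1-M&C_1\\C_1&\Omega\end{bmatrix}\succeq0.
\]
Testing on the vectors $(g,0)$ and $(g,-g)$ gives $C_1\succeq M\succ0$ and $E\succeq M\succ0$. The Schur complement gives $M\preceq C_1-C_1\Omega^{-1}C_1$. Therefore
\[
\Tr(C^{-1}M)\leq\Tr(C_1^{-1}M)\leq\Tr(I-\Omega^{-1}C_1)=\Tr(\Omega^{-1}E)\leq1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

As in~\cite{OSV22}, the spurious point has rows $\pm e_a^\top$, and its stability reduces to a condition on the principal submatrices of a $p\times p$ matrix. Put $\delta_a=\lambda_{a+1}$ for $1\leq a\leq p$.

\begin{lemma}\label{lem:small}
Under (i) or (ii), there is a symmetric $L_0\in\R^{p\times p}$ with eigenvalues $0,\lambda_{n-p+2},\dots,\lambda_n$ and an entrywise positive unit null vector $u$, such that all principal submatrices of order $p-1$ of $H_0:=L_0-\diag(\delta)$ are positive semidefinite. They are positive definite in the strict case.
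\end{lemma}

\begin{proof}
(i) Let $\Lambda_a=\lambda_{n-p+a}$ for $a\geq2$, and let $\Lambda_1=\Lambda_2$. Then $\sum_a\delta_a/\Lambda_a=\Sigma_p\leq1$, so $\delta_a<\Lambda_a$. Put
\[
v_a=\sqrt{\frac{\Lambda_a-\delta_a}{p-\Sigma_p}},\qquad L'=\diag(\Lambda)-vv^\top.
\]
Since $\sum_av_a^2/\Lambda_a=1$, the matrix $L'$ is positive semidefinite, and its kernel is spanned by the positive vector $(v_a/\Lambda_a)_a$. For each $b$,
\[
\sum_{a\neq b}\frac{v_a^2}{\Lambda_a-\delta_a}=\frac{p-1}{p-\Sigma_p}\leq1,
\]
with strict inequality if $\Sigma_p<1$. So $L'-\diag(\delta)$ has the required submatrix property. The $a$-th smallest eigenvalue of $L'$ is at most $\Lambda_a$. Raising it to $\Lambda_a$ for each $a\geq2$ gives the desired matrix $L_0\succeq L'$.

(ii) Let $\lambda=\lambda_2$. By the Schur-Horn theorem, there is a symmetric matrix $R$ with constant diagonal whose eigenvalues are $-1/\lambda$ and $1/(\lambda_{n-p+j}-\lambda)$, $2\leq j\leq p$. Its diagonal entries equal $(\Psi_p-1)/(p\lambda)\leq0$. Put $H_0=R^{-1}$ and $L_0=H_0+\lambda I$. The null vector $u$ of $L_0$ has no zero entry, since $u_b=0$ would force $R_{bb}>0$. Conjugating by a diagonal sign matrix makes $u$ positive. The form $H_0$ has signature $(p-1,1)$, and $e_b^\perp$ is the $H_0$-orthogonal complement of the nonzero vector $Re_b$. Since $H_0[Re_b]=R_{bb}\leq0$, the form is positive semidefinite on $e_b^\perp$, and positive definite there if $R_{bb}<0$.
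\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:converse}]
Partition $[n]$ into $2p$ nonempty groups $I_a^\pm$, and choose positive weights $w_i$ so that each of $I_a^+$ and $I_a^-$ has total weight $u_a^2/2$. Let $s_i=\pm e_a$ for $i\in I_a^\pm$. The vectors
\[
f_a=\frac{\one_{I_a^+}+\one_{I_a^-}}{u_a},\qquad h_a=\frac{\one_{I_a^+}-\one_{I_a^-}}{u_a}
\]
are $W$-orthonormal. Let $\mathcal R$ be their $W$-orthogonal complement. Define $W^{-1}L$ as the $W$-self-adjoint operator that acts as $L_0$ on the span of the $f_a$, sends $h_a$ to $\delta_ah_a$, and has the remaining $n-2p$ eigenvalues $\lambda_{p+2},\dots,\lambda_{n-p+1}$ on $\mathcal R$. It has the given spectrum, and its kernel is spanned by $\sum_au_af_a=\one$. So $A=-L$ satisfies~\eqref{eq:cert} with $x=\one$.

The $a$-th column of $S$ is $u_ah_a$. Thus $LS=DS$, where $D_{ii}=\delta_aw_i$ for $i\in I_a^\pm$, and $t>0$. The operator $W^{-1}D$ preserves the three subspaces above, and its eigenvalues are at most $\lambda_{p+1}$. For $V\in\R^{n\times p}$, put $z_a=V^\top Wf_a\in\R^p$, and let $V_{\mathcal R}$ be the columnwise projection of $V$ onto $\mathcal R$. Then
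\begin{equation}\label{eq:split}
H[V]\geq Q(z)+(\lambda_{p+2}-\lambda_{p+1})\,W[V_{\mathcal R}],\qquad Q(z):=\sum_{a,b}(H_0)_{ab}\lag z_a,z_b\rag.
\end{equation}
If $V$ is tangent, then $\lag z_a,e_a\rag=0$ for all $a$. In that case, for each $c$, the vector $(\lag z_a,e_c\rag)_a$ vanishes in position $c$, and Lemma~\ref{lem:small} gives $Q(z)\geq0$. Hence $S$ is a spurious SOCP.

Now consider the strict case. Then $Q$ is positive definite on $\{z:\lag z_a,e_a\rag=0\text{ for all }a\}$. So there is $c_0>0$ such that the form $Q(z)+c_0\sum_a\lag z_a,b_a\rag^2$ is positive definite for $b_a=2e_a$, and hence for all nearby $b_a$. Let $V$ be a feasible point near $S$, and let $m_a^\pm$ be the weighted mean of its rows over $I_a^\pm$. Take $b_a=m_a^+-m_a^-$. We have
\[
z_a=\frac{u_a}{2}(m_a^++m_a^-),\qquad W[V_{\mathcal R}]=\sum_{a,\pm}\frac{u_a^2}{2}\big(1-\|m_a^\pm\|^2\big),
\]
and every term of the last sum is nonnegative. Therefore $\lag z_a,b_a\rag=\frac{u_a}{2}(\|m_a^+\|^2-\|m_a^-\|^2)=O(W[V_{\mathcal R}])$. By~\eqref{eq:split},
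\[
L[V]-L[S]=H[V]\geq(\lambda_{p+2}-\lambda_{p+1})\,W[V_{\mathcal R}]-O\big(W[V_{\mathcal R}]^2\big).
\]
So $S$ is a local minimizer if $\lambda_{p+2}>\lambda_{p+1}$.

Finally, in the strict case the conclusion of Lemma~\ref{lem:small} survives conjugation of $L_0$ by a small rotation. For large even $n$ we may therefore assume that all the numbers $nu_a^2/2$ are positive integers. Groups of these sizes allow $W=I/n$, and multiplying $W$ and $L$ by $n$ gives $W=I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:od}}

The following lemma bounds the cost of imposing linear constraints on the test directions.

\begin{lemma}\label{lem:proj}
Let $P,Q$ be orthogonal projections in a Euclidean space, let $U$ be a linear map from a Euclidean space $\mathcal G$ to the range of $P$, and let $\tau>0$. Suppose that $\|V\|^2\geq\tau\|g\|^2$ whenever $QV=0$ and $PV=Ug$. Then
\[
\Tr(U^*U)\geq\tau\big(\dim\mathcal G-\Tr(PQ)\big).
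\]
\end{lemma}

\begin{proof}
Let $T=I-PQP\succeq0$, acting on the range of $P$, and let $j=\dim\ker T$. The space $\mathcal G_0=\{g:Ug\perp\ker T\}$ has dimension at least $\dim\mathcal G-j$. For $g\in\mathcal G_0$, the vector $V=(I-Q)T^\dagger Ug$ satisfies $QV=0$, $PV=Ug$ and $\|V\|^2=\lag Ug,T^\dagger Ug\rag$. Hence $E=(T^\dagger)^{1/2}U|_{\mathcal G_0}$ satisfies $E^*E\succeq\tau I$. So $EE^*\succeq\tau\Pi$, where $\Pi$ is the projection onto the range of $E$. This range has dimension $\dim\mathcal G_0$ and is orthogonal to $\ker T$, on which $PQP$ is the identity. Thus $\Tr(PQP\Pi)\leq\Tr(PQ)-j$, and
\[
\Tr(U^*U)\geq\Tr(TEE^*)\geq\tau\Tr(T\Pi)\geq\tau\big(\dim\mathcal G_0-\Tr(PQ)+j\big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:od}]
Suppose that $S$ is a spurious SOCP. Put $\lambda=\lambda_{d+k+1}$, $\Lambda=\lambda_{nd-m}$ and $K=\Lambda W-D$. Fix a $W$-orthonormal eigenbasis of $W^{-1}L$, ordered by increasing eigenvalue, and let $\mathcal V$ be the span of its first $nd-m$ vectors. Then $H\preceq K$ on $\mathcal V$.

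\emph{Step 1: $K$ has at most $m$ negative eigenvalues.}
Since $K$ is block-diagonal, its negative eigenspace has an orthonormal basis of eigenvectors $v_1,\dots,v_\nu$, where $v_l$ is supported on one block $i(l)$. The matrices $\sum_lv_lh_l^\top$ with $S_{i(l)}h_l=0$ are tangent. They form a space of dimension $\nu(p-d)$ on which $K[\cdot]$ is negative definite. Requiring all columns to lie in $\mathcal V$ imposes $mp$ linear conditions, so~\eqref{eq:socp} forces $\nu(p-d)\leq mp$. As $p>d(m+1)$, this gives $\nu\leq m$.

\emph{Step 2: removing the small eigenvalues.}
Let $\mathcal G$ consist of all $g\in\R^p$ such that $Sg$ is $W$-orthogonal to the first $d+k$ eigenvectors and orthogonal to $v_1,\dots,v_\nu$. Then $q:=\dim\mathcal G\geq p-d-k-m$. Let $K_+$ be the positive part of $K$. For $g\in\mathcal G$, we have $D[Sg]=L[Sg]\geq\lambda W[Sg]$, and so
\[
K_+[Sg]=K[Sg]\leq(\Lambda/\lambda-1)\,L[Sg].
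\]
Summing over an orthonormal basis $g_1,\dots,g_q$ of $\mathcal G$ gives
\begin{equation}\label{eq:budget}
\sum_{l=1}^qK_+[Sg_l]\leq(\Lambda/\lambda-1)\,t.
\end{equation}

\emph{Step 3: removing the large eigenvalues.}
Since $\Tr(Z^\top DZ)=t$, there is a unit vector $a\in\R^d$ such that $z=Za$ satisfies $D[z]\geq t/d$. The space $\mathcal V_0=\{v\in\mathcal V:z^\top Dv=0\}$ has codimension at most $m+1$ in $\R^{nd}$. For $\epsilon>0$, put $K_\epsilon=K_++\epsilon I$, and equip $\R^{nd\times p}$ with the squared norm $K_\epsilon[\cdot]$. Let $\Pi_0$ be the $K_\epsilon$-orthogonal projection of $\R^{nd}$ with kernel $\mathcal V_0$. Define
\[
(PV)_i=V_iS_i^\top S_i,\qquad QV=\Pi_0V,\qquad(Ug)_i=S_ig\,a^\top S_i\quad(g\in\mathcal G).
\]
Both $P$ and $Q$ are orthogonal projections, the first because $K_\epsilon$ is block-diagonal. We have $PU=U$, $K_\epsilon[Ug]=K_\epsilon[Sg]$, and
\[
\Tr(PQ)=\sum_i\Tr\big((\Pi_0)_{ii}\big)\Tr(S_i^\top S_i)=d\rank\Pi_0\leq d(m+1).
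\]

Suppose that $QV=0$ and $PV=Ug$. Then $\dot S=zg^\top-V$ is tangent, since $\dot S_iS_i^\top=a(S_ig)^\top-(S_ig)a^\top$. Also $z^\top HV=-z^\top DV=0$, and the columns of $V$ lie in $\mathcal V$. Hence
\[
0\leq H[\dot S]=H[V]-D[z]\,\|g\|^2\leq K_\epsilon[V]-\frac td\|g\|^2.
\]
Apply Lemma~\ref{lem:proj} with $\tau=t/d$, let $\epsilon\to0$, and use~\eqref{eq:budget}. This gives
\[
(\Lambda/\lambda-1)\,t\geq\frac td\big(q-d(m+1)\big),
\]
so $q\leq d(\Lambda/\lambda+m)$. Therefore $p\leq d(\Lambda/\lambda+1)+k+(d+1)m$, contrary to the assumption.
\end{proof}

\end{document}
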